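# An ellipsoidal approximate sequence algorithm for unconstrained optimization and the spectral complexity of smooth convex minimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We present a line search algorithm for unconstrained optimization in which Nesterov's estimate sequence is replaced by a sequence of inscribed ellipsoids. Each iteration performs two line searches and solves one convex subproblem exactly. If the objective is bounded below and has a Lipschitz gradient, the gradients tend to zero. If it is convex, has a minimizer at distance $D$ from the starting point, and has curvature bounded by a fixed matrix $A$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, then accuracy $\varepsilon$ is reached in
$$O\Big(1+\sum_{i=1}^n\ln_+\frac{\lambda_iD^2}{i^2\varepsilon}\Big)$$
iterations, without knowledge of $A$, $D$ or $\varepsilon$. This bound contains the accelerated rate $O(\lambda_1D^2/k^2)$ and also gives the dimension-free rate $O(\operatorname{tr}(A)D^2/k^3)$. No continuity of the Hessian is required. A variant that is given $D$ and $\varepsilon$, but not $A$, attains the same bound in function and gradient evaluations. For every positive definite $A$, we prove that no deterministic first-order method can improve this evaluation bound by more than an absolute constant factor.

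**Keywords** Gradient methods · Unconstrained optimization · Estimate sequence · Inscribed ellipsoids · Optimal convergence rate · Evaluation complexity

## 1 Introduction

The subject of this paper is the problem
$$\min_{x\in\mathbb R^n}f(x),\tag{1.1}$$
where the gradient $g$ of $f$ is Lipschitz continuous with an unknown constant $L$. Since convexity is often hard to verify, one would like a method that converges for general $f$ and is as fast as possible when $f$ happens to be convex. Zhang's nonmonotone approximate sequence algorithm (NASA) [18] combines Wolfe line searches with Nesterov's estimate sequence [15] for this purpose. When the initial level set is bounded, it gives $\liminf_k\|g(x_k)\|=0$, and $f(x_k)-f^*=O(L/k^2)$ for convex $f$ [18, Theorems 3.4 and 3.5]. Later methods cover Hölder gradients [6, 16], retain the behavior of conjugate gradients on quadratics [11], reduce the gradient norm optimally [12], or adapt to unknown growth [9].

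The constant $L$ records only the direction of largest curvature. A finer description is a symmetric matrix $A$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$, such that
$$f(y)\le f(x)+g(x)^T(y-x)+\tfrac12(y-x)^TA(y-x)\qquad\text{for all }x,y.\tag{1.2}$$
The choice $A=LI$ is always possible, so (1.2) does not restrict the problem class. Much smaller matrices are often available. For example, let $f(x)=m^{-1}\sum_{j=1}^m\chi_j(b_j^Tx)$, where $\|b_j\|\le1$ and each $\chi_j$ is convex with a 1-Lipschitz derivative. Then (1.2) holds with $\operatorname{tr}A\le2$, whatever $m$ and $n$ are.

For quadratics, the benefit of eigenvalue decay is classical [1]. Liu et al. [13] obtain spectral rates for quadratics and for functions with a Lipschitz Hessian. Jiang and Mokhtari [10] reach the rate $O(\sqrt{n\log k}/k^{5/2})$ with a quasi-Newton method, again under a Lipschitz Hessian. Cutting plane methods [14, 17] need no such assumption, but their bounds are proportional to $n$.

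We determine the deterministic complexity under convexity and (1.2) alone. Define
$$\mathcal N(s)=\sum_{i=1}^n\ln_+\frac{\lambda_is}{i^2},\qquad \ln_+t=\max\{\ln t,0\}.\tag{1.3}$$
Our algorithm accepts the same search directions as NASA. For convex $f$ with a minimizer $x^*$, it needs $O(1+\mathcal N(D^2/\varepsilon))$ iterations, where $D=\|x_0-x^*\|$. This holds simultaneously for every $A$ satisfying (1.2). In particular,
$$f(x_k)-f^*\le CD^2\min\Big\{\frac{L}{k^2},\ \frac{\operatorname{tr}A}{k^3},\ Le^{-k/(Cn)}\Big\},\tag{1.4}$$
where $C$ depends only on the line search and direction parameters. The first and third terms are the rates of accelerated and cutting plane methods. To our knowledge, the second term and the characterization by (1.3) are new for general convex functions satisfying (1.2). The price is that past gradients are stored and a convex subproblem is solved at each iteration.

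Several ingredients come from earlier work. Our subproblem is a regularized form of the inscribed ellipsoid problem of Tarasov, Khachiyan and Erlikh [17], and Lemma 3.3 adapts their volume reduction idea. The objective of the subproblem appears in Gaussian margin machines [4], and related log-determinant bounds occur for the second-order perceptron [3]. Bubeck and Lee [2] combined line searches with the center of a localization set. The step that produces (1.3) is Lemma 3.4, which turns a bound on consecutive gradient differences into a determinant bound.

Section 2 states the algorithm, and Section 3 analyzes it for general and convex objectives. Section 4 gives matching upper and lower bounds on the number of evaluations. Section 5 concludes.

Throughout, $f_k=f(x_k)$ and $g_k=g(x_k)$. The norm $\|\cdot\|$ is Euclidean, and $\|a\|_P^2=a^TPa$. The $i$th largest singular value of $M$ is $\mu_i(M)$.

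## 2 Algorithm description

An estimate sequence compresses past gradients into one quadratic. We retain them as separate inequalities and select a point that lies well inside all of them.

**Definition 2.1** A finite list of nonconstant affine functions $\ell_j(u)=a_j^Tu+\beta_j$ on $\mathbb R^d$, called *cuts*, is *consistent* if they are all positive at some point. For such a list, let
$$\phi(u,P)=\|u\|^2+\operatorname{tr}P-\ln\det P-d,$$
$$\phi^*=\min\{\phi(u,P):P\succ0,\ \ell_j(u)\ge\|a_j\|_P\text{ for all }j\}.\tag{2.1}$$
The minimizing $u$ is the *center* of the list.

The constraints say that all cuts are nonnegative on an ellipsoid centered at $u$. In the variables $(u,P^{1/2})$, the constraints are convex and the objective is strictly convex with compact sublevel sets. Hence the center exists and is unique. The empty list has center $0$ and value $\phi^*=0$.

The search directions are subject to the condition used in [18].

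**Direction Assumption** There are $c_1,c_2>0$ such that $g_k^Td_k\le-c_1\|g_k\|^2$ and $\|d_k\|\le c_2\|g_k\|$ for every $k$.

**Algorithm 2.1** ELLIPSOIDAL APPROXIMATE SEQUENCE ALGORITHM (EASA)

**Step 0: Initialization.** Select $x_0$ and $0<\delta<\sigma<1$. Put $\hat x=x_0$ and $k=0$. Start a list of cuts on $\mathbb R^n\times\mathbb R$ with $\ell_0(z,t)=t$.

**Step 1: Termination test.** Stop if $g_k=0$.

**Step 2: Trial step.** Compute $\bar x_{k+1}=x_k+h_kd_k$, with $h_k>0$, such that
$$f(\bar x_{k+1})\le f_k+\delta h_kg_k^Td_k,\qquad g(\bar x_{k+1})^Td_k\ge\sigma g_k^Td_k.\tag{2.2}$$
If $k=0$, put $r=(f_0-f(\bar x_1))/\|g_0\|$.

**Step 3: Search toward the center.** Let $(z_k,t_k)$ be the center of the list, and define
$$v_k=\hat x+rz_k/t_k,\qquad \psi(\alpha)=f\big(\bar x_{k+1}+\alpha(v_k-\bar x_{k+1})\big).$$
Put $\alpha_-=0$. Start with $\alpha=0$ if $\psi'(0)\ge0$, and with $\alpha=1$ otherwise. While the conditions
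$$(1-\alpha)\psi'(\alpha)\ge0,\qquad \psi(\alpha)+\alpha\max\{\psi'(\alpha),0\}\le\psi(0)\tag{2.3}$$
do not both hold, do the following.

- If $\psi'(\alpha)>0$, put $\alpha_+=\alpha$.
- Otherwise, if $\psi(\alpha)<\psi(\alpha_-)$, put $\alpha_-=\alpha$.
- Otherwise, put $x_{k+1}=\bar x_{k+1}$ and go to Step 5.
- In the first two cases, continue with $\alpha=(\alpha_-+\alpha_+)/2$.

**Step 4: Update.** Put $x_{k+1}=\bar x_{k+1}+\alpha(v_k-\bar x_{k+1})$, and stop if $g_{k+1}=0$. Append the cut
$$\ell_{k+1}(z,t)=g_{k+1}^T\big(t(v_k-\hat x)-rz\big).\tag{2.4}$$
If the list is consistent, increase $k$ by one and go to Step 1.

**Step 5: Restart.** Put $\hat x=x_{k+1}$ and delete all cuts except $\ell_0$. Increase $k$ by one and go to Step 1.

We record three observations.

(I) The cut $\ell_0$ forces $t_k>0$, so $v_k$ is well defined. The new cut (2.4) vanishes at $(z_k,t_k)$.

(II) The iterates satisfy $f_{k+1}\le f(\bar x_{k+1})<f_k$. Thus EASA, unlike NASA, is monotone.

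(III) Reflection in the span of the $a_j$ preserves (2.1). By uniqueness, the center lies in this span and $P$ is block diagonal with respect to it. The optimal block on the orthogonal complement is the identity. The subproblem can therefore be posed in dimension at most $\min\{k,n\}+1$. It involves no evaluations of $f$, and we assume that it is solved exactly.

## 3 Global convergence

We use the following assumptions. The second is needed only for the convex rates.

**Assumption 1** The function $f$ is bounded below, and $g$ is Lipschitz continuous with constant $L$.

**Assumption 2** The function $f$ is convex, has a minimizer $x^*$ with value $f^*$, and satisfies (1.2).

Assumption 2 implies Assumption 1 with $L=\lambda_1$. After a linear change of variables, [15, Theorem 2.1.5] also gives
$$\|g(x)-g(y)\|_{A^{-1}}^2\le2\big[f(x)-f(y)-g(y)^T(x-y)\big].\tag{3.1}$$

We need two elementary estimates. Since $x^m/m!\le e^x$,
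$$\sum_{i\ge1}\ln_+(x/i)\le x\qquad(x>0).\tag{3.2}$$
Moreover, for each positive integer $q$,
$$\mathcal N(q^2s)\le2q\,(1+\mathcal N(s)).\tag{3.3}$$
Indeed, for $i\ge q$ the $i$th term of $\mathcal N(q^2s)$ is at most the term of $\mathcal N(s)$ with index $\lfloor i/q\rfloor$. By (3.2), the remaining terms sum to at most $q\ln_+(\lambda_1s)+2q$.

The first lemma is [18, Lemma 3.1].

**Lemma 3.1** Under Assumption 1 and the Direction Assumption, a step satisfying (2.2) exists, and
$$f(\bar x_{k+1})\le f_k-\frac{\tau}{L}\|g_k\|^2,\qquad \tau=\delta(1-\sigma)(c_1/c_2)^2.$$

*Proof* Wolfe steps exist along descent directions of any $C^1$ function that is bounded below. The second condition in (2.2) gives $Lh_k\|d_k\|^2\ge(1-\sigma)|g_k^Td_k|$. Substitute this into the first condition. ∎

**Lemma 3.2** The loop in Step 3 is finite. If $f$ is convex, it does not exit to Step 5.

*Proof* We may assume $\psi'(0)<0$. If $\alpha=1$ is rejected without a restart, then $\psi'(1)>0$. A rejected point with $\psi'(\alpha)=0$ has $\psi(\alpha)>\psi(0)$ and causes a restart. Hence the loop maintains $\psi'(\alpha_-)<0<\psi'(\alpha_+)$, and each update of $\alpha_-$ strictly decreases $\psi(\alpha_-)$.

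If the loop were infinite, the endpoints would have a common limit $\bar\alpha$ with $\psi'(\bar\alpha)=0$. Both endpoints would therefore be updated infinitely often, and $\psi(\bar\alpha)<\psi(0)$. All sufficiently late values of $\alpha_+$ would then satisfy (2.3), a contradiction.

If $\psi$ is convex, a rejected point with $\psi'(\alpha)\le0$ must have $\alpha<1$ and $\psi'(\alpha)<0$. Convexity then gives $\psi(\alpha)<\psi(\alpha_-)$. ∎

The next lemma limits the number of cuts that can pass through successive centers.

**Lemma 3.3** Suppose that each of $\ell_1,\dots,\ell_k$ vanishes at the center of the preceding cuts, and that all are positive at $u^*$. Then
$$\frac k5\le\|u^*\|^2+\ln\det\Big(I+\sum_{j=1}^k\frac{a_ja_j^T}{\ell_j(u^*)^2}\Big).\tag{3.4}$$

*Proof* Let $\phi_j^*$ be the value (2.1) for the first $j$ cuts, and let $P^*$ be the inverse of the matrix in (3.4). Then $(u^*,P^*)$ is feasible and $\operatorname{tr}P^*\le d$. Thus $\phi_k^*$ is at most the right side of (3.4). It suffices to prove $\phi^*_{j+1}-\phi_j^*\ge1/5$.

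Let $(u,P)$ and $(u',P')$ be the minimizers for $j$ and $j+1$ cuts. Write $P=WW^T$ and $P'=W\Lambda^2W^T$, with $\Lambda$ positive diagonal. Put
$$\Gamma=W\Lambda W^T,\qquad \bar u=\frac{u+u'}2,\qquad q=\frac{u'-u}2,$$
$$P_1=\Gamma+qq^T,\qquad P_2=\frac{P+P'+2\Gamma}4.$$
Then $\Gamma\preceq(P+P')/2$ and $(\det\Gamma)^2=\det P\det P'$. The Cauchy–Schwarz inequality gives $\|a\|_\Gamma^2\le\|a\|_P\|a\|_{P'}$ for every $a$. For $i\le j$, it follows that
$$\|a_i\|_{P_1}^2\le\ell_i(u)\ell_i(u')+\tfrac14\big(\ell_i(u')-\ell_i(u)\big)^2=\ell_i(\bar u)^2,$$
$$\|a_i\|_{P_2}^2\le\tfrac14\big(\ell_i(u)+\ell_i(u')\big)^2=\ell_i(\bar u)^2.$$
So both pairs $(\bar u,P_\nu)$, $\nu=1,2$, are feasible for the first $j$ cuts. Since $\|\bar u\|^2+\|q\|^2=(\|u\|^2+\|u'\|^2)/2$,
$$\phi_j^*\le\phi(\bar u,P_\nu)\le\frac{\phi_j^*+\phi_{j+1}^*}2-\ln\frac{\det P_\nu}{\det\Gamma}.\tag{3.5}$$

Let $a=a_{j+1}$ and $\theta=\|a\|_{P'}/\|a\|_P$. As $\ell_{j+1}(u)=0$, we have $2a^Tq=\ell_{j+1}(u')\ge\|a\|_{P'}$. If $\theta\ge1/2$, then
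$$\frac{\det P_1}{\det\Gamma}=1+\|q\|_{\Gamma^{-1}}^2\ge1+\frac{(a^Tq)^2}{\|a\|_\Gamma^2}\ge1+\frac\theta4\ge\frac98.$$
If $\theta<1/2$, some diagonal entry of $\Lambda$ is less than $1/2$, and
$$\frac{\det P_2}{\det\Gamma}=\prod_i\frac{(1+\Lambda_{ii})^2}{4\Lambda_{ii}}\ge\frac98.$$
In both cases, (3.5) gives $\phi_{j+1}^*-\phi_j^*\ge2\ln(9/8)>1/5$. ∎

We now estimate the determinant for a slowly varying sequence of vectors.

**Lemma 3.4** Let $w_1,\dots,w_k\in\mathbb R^n$ and $w_{k+1}=0$. Suppose that, for some $\theta_j\in[0,1]$ and $V>0$,
$$\sum_{j=1}^k\|w_j-\theta_jw_{j+1}\|_{A^{-1}}^2\le V.\tag{3.6}$$
Then, for all $R,\eta>0$,
$$\ln\det\Big(I+\frac{R^2}{\eta k}\sum_{j=1}^kw_jw_j^T\Big)\le\mathcal N\Big(\frac{4R^2V}{\eta^3}\Big)+2\eta k.$$

*Proof* Let $W=[w_1,\dots,w_k]$. Let $B$ be the $k\times k$ lower bidiagonal matrix with $B_{jj}=1$ and $B_{j+1,j}=-\theta_j$. By (3.6), the matrix $E=A^{-1/2}WB$ has squared Frobenius norm at most $V$. Hence $\mu_i(E)^2\le V/i$.

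Fix $i\le k$ and put $q=\lfloor k/i\rfloor+1\le2k/i$. The vectors $x\in\mathbb R^k$ that vanish at all indices divisible by $q$ form a subspace of codimension at most $i-1$. The other indices split into blocks of length less than $q$. Within a block, the recursion $x_j=(Bx)_j+\theta_{j-1}x_{j-1}$ bounds each $|x_j|$ by the sum of $|(Bx)_l|$ over that block. Thus $\|x\|\le q\|Bx\|$ on this subspace. The min-max principle gives $\mu_i(B^{-1})\le2k/i$.

Horn's inequality [8, Sect. 3.3] states that $\prod_{i\le m}\mu_i(XY)\le\prod_{i\le m}\mu_i(X)\mu_i(Y)$. Applied to $W=A^{1/2}EB^{-1}$, it yields
$$\prod_{i\le m}\mu_i(W)^2\le\prod_{i\le m}\frac{4\lambda_iVk^2}{i^3},\qquad m\le\min\{n,k\}.$$
The function $t\mapsto\ln(1+e^t)$ is increasing and convex. By weak majorization of the logarithms, the required log-determinant is at most
$$\sum_{i\le\min\{n,k\}}\ln\Big(1+\frac{4R^2V\lambda_i}{\eta^3i^2}\cdot\frac{\eta^2k}{i}\Big).$$
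Finally, use $\ln(1+ab)\le\ln_+a+\sqrt b$ and $\sum_{i\le k}\sqrt{k/i}\le2k$. ∎

**Lemma 3.5** Let Assumption 2 hold. Suppose the points $y_1,\dots,y_k$ have positive nonincreasing gaps $\Delta_j=f(y_j)-f^*$, and that, for some $M\ge0$,
$$\|g(y_j)-g(y_{j+1})\|_{A^{-1}}^2\le M(\Delta_j-\Delta_{j+1})\qquad(j<k).$$
Then $w_j=g(y_j)/\Delta_j$ satisfies (3.6) with $V=(M+2)/\Delta_k$.

*Proof* For $j<k$, take $\theta_j=\Delta_{j+1}/\Delta_j$. The $j$th term of (3.6) is at most
$$M(\Delta_j-\Delta_{j+1})/\Delta_j^2\le M(1/\Delta_{j+1}-1/\Delta_j).$$
The last term is at most $2/\Delta_k$, by (3.1) with $y=x^*$. ∎

For general objectives, convergence follows from the usual descent argument. No bounded level set is needed.

**Theorem 3.6** Under Assumption 1 and the Direction Assumption, EASA either stops at a stationary point or satisfies
$$\lim_{k\to\infty}\|g_k\|=0,\qquad \min_{j<k}\|g_j\|^2\le\frac{L(f_0-\inf f)}{\tau k}\quad(k\ge1).$$

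*Proof* Lemmas 3.1 and 3.2 show that every iteration is well defined. Lemma 3.1 and observation (II) give $\sum_k\|g_k\|^2\le L(f_0-\inf f)/\tau$. ∎

Our main theorem concerns the convex case.

**Theorem 3.7** Let Assumption 2 and the Direction Assumption hold, and put $D=\|x_0-x^*\|$. If $f_k>f^*$, then EASA has not restarted during its first $k$ iterations, and
$$k\le C\,\mathcal N\Big(\frac{D^2}{f_k-f^*}\Big),\tag{3.7}$$
where $C$ depends only on $\delta,\sigma,c_1,c_2$.

*Proof* Assume $k\ge1$, and put
$$\Delta_j=f_j-f^*,\qquad s=\frac{D^2}{\Delta_k},\qquad \eta=\frac1{40},\qquad \rho^2=\frac{D^2}{\eta k},\qquad u^*=\frac{(x^*-x_0,\ r)}{\rho}.$$
By (1.2), $\lambda_1s\ge2$. Convexity gives $\Delta_0\le\|g_0\|D$. Together with Lemma 3.1, this implies
$$r\le D,\qquad D/r\le\lambda_1s/\tau.\tag{3.8}$$
In particular, $\|u^*\|^2\le2\eta k$.

For $1\le j\le k$, the first condition in (2.3) and convexity give
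$$m_j:=g_j^T(v_{j-1}-x^*)\ge g_j^T(x_j-x^*)\ge\Delta_j>0.$$
As long as $\hat x=x_0$, we have $\ell_j(u^*)=rm_j/\rho>0$ and $\ell_0(u^*)=r/\rho>0$. By induction and Lemma 3.2, no restart occurs.

Apply Lemma 3.3 to $\ell_0,\dots,\ell_k$, noting that $\ell_0$ vanishes at the center of the empty list. The normalized cut vectors are $(0,\rho/r)$ and
$$\frac{a_j}{\ell_j(u^*)}=\Big(-\frac{\rho g_j}{m_j},\ \frac\rho r\Big[1+\frac{g_j^T(x^*-x_0)}{m_j}\Big]\Big),\qquad1\le j\le k.$$
Since $\|g_j\|^2\le2\lambda_1\Delta_j$, the bracket has absolute value at most $1+\sqrt{2\lambda_1s}$. By Fischer's inequality, the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Using (3.8) and $m_j\ge\Delta_j$, we obtain
$$\frac k5\le2\eta k+\ln\det\Big(I+\rho^2\sum_{j=1}^k\frac{g_jg_j^T}{\Delta_j^2}\Big)+T,\tag{3.9}$$
where
$$T=\ln\Big(1+\frac2\eta\Big(\frac{\lambda_1s}{\tau}\Big)^2\big(1+\sqrt{2\lambda_1s}\big)^2\Big).$$

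It remains to control the gradient differences. By (3.1) and (2.2),
$$\|g(\bar x_{j+1})-g_j\|_{A^{-1}}^2\le-2h_jg_j^Td_j\le\frac2\delta\big(f_j-f(\bar x_{j+1})\big).$$
By (3.1) and (2.3),
$$\|g_{j+1}-g(\bar x_{j+1})\|_{A^{-1}}^2\le2\big[\psi(0)-\psi(\alpha)+\alpha\psi'(\alpha)\big]\le4\big(f(\bar x_{j+1})-f_{j+1}\big).$$
Thus Lemma 3.5 applies to $x_1,\dots,x_k$ with $M=8/\delta$. Lemma 3.4 and (3.9) now give
$$\frac k{10}\le\mathcal N\Big(\frac{40s}{\delta\eta^3}\Big)+T.$$
Since $\mathcal N(s)\ge\ln(\lambda_1s)\ge\ln2$, estimate (3.3) bounds the right side by a constant multiple of $\mathcal N(s)$. ∎

**Corollary 3.8** Under the assumptions of Theorem 3.7, suppose $\lambda_i\le\beta i^{-p}$ for all $i$, where $p\ge0$. Then, for $k\ge1$,
$$f_k-f^*\le\beta D^2\Big(\frac{C(2+p)}k\Big)^{2+p}.$$
Moreover, (1.4) holds, with a larger constant $C$.

*Proof* By (3.2), $\mathcal N(s)\le(2+p)(\beta s)^{1/(2+p)}$. Substitute this into (3.7). The choice $A=LI$, $p=0$ gives the first term of (1.4). The inequality $\lambda_i\le\operatorname{tr}(A)/i$ gives the second. For the third, take $A=LI$ and use $\mathcal N(s)\le n\ln_+(Ls)$. ∎

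## 4 Evaluation complexity

Like the results of [18], Theorem 3.7 counts iterations that contain line searches. We now count *evaluations*, each of which returns $f$ and $g$ at one point. Let $\mathcal F(A,R)$ be the class of functions satisfying Assumption 2 with $\|x_0-x^*\|\le R$.

When $R$ and $\varepsilon$ are given, the line searches can be removed. The following variant keeps a guess $G$ of the current gap. To tolerate wrong guesses, each cut receives its own extra coordinate, a device due to Freund and Schapire [5].

**Algorithm 4.1** FIXED BUDGET VARIANT

**Step 0: Initialization.** Given $R$, $\varepsilon$ and a budget $N$, put
$$\eta=1/240,\qquad K=32/\eta^3,\qquad \rho^2=R^2/(\eta N),\qquad x=x_0,\qquad G=\varepsilon.$$
Start with an empty list of cuts in the variables $(z,\xi)\in\mathbb R^n\times\mathbb R^N$. Perform Steps 1 and 2 for $k=1,\dots,N$.

**Step 1: Trial step.** Let $\bar z$ be the $z$-part of the center, and put
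$$v=x_0+\rho\bar z,\qquad \alpha=\min\Big\{\frac12,\frac{KG}{N\varepsilon}\Big\},\qquad y=x+\alpha(v-x).$$

**Step 2: Update.** If $f(y)\le f(x)-\alpha G$, the step is *successful*: replace $x$ by $(x+y)/2$ and double $G$. Otherwise the step is *null*: append the cut
$$\ell(z,\xi)=g(y)^T(v-x_0-\rho z)+G\xi_k$$
and then halve $G$.

The list is always consistent. By observation (III), the center at step $k$ has $\xi_k=0$, so the new cut vanishes there. A run uses at most $2N+1$ evaluations.

**Theorem 4.1** Run Algorithm 4.1 with $N=1,2,4,\dots$. For every $A\succ0$ and $f\in\mathcal F(A,R)$, a point with $f(x)-f^*\le\varepsilon$ is evaluated within $C(1+\mathcal N(R^2/\varepsilon))$ evaluations, where $C$ is an absolute constant.

*Proof* It suffices to show that a run ending with gap larger than $\varepsilon$ has $N=O(1+\mathcal N(R^2/\varepsilon))$. Write $\Delta=f(x)-f^*$ for the current gap, which is nonincreasing. Put
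$$J=\log_2\frac{f(x_0)-f^*}{\varepsilon}\le2\mathcal N(R^2/\varepsilon).$$
Let $N_0$ be the number of null steps. Call a null step *high* if $G>\eta\Delta$, and let $Z$ be the number of high steps.

We first bound $Z$. Let $S$ count the successful steps with $G>\eta\Delta/4$. By convexity, each of them decreases $\Delta$ by at least
$$\frac{\alpha G}2\ge\min\Big\{\frac{\eta\Delta}{16},\ \frac{\Delta^2}{\eta N\varepsilon}\Big\}.$$
Such a step either decreases $\ln\Delta$ by at least $\eta/16$ or increases $1/\Delta$ by at least $1/(\eta N\varepsilon)$. Hence $S\le16J/\eta+\eta N$.

Consider $\Pi=\max\{0,\log_2(2G/(\eta\Delta))\}$. A null step does not increase $\Pi$, and a high step decreases it by one. A successful step increases it by at most the decrease of $\log_2\Delta$, plus one if the step is counted in $S$. Therefore
$$Z+\Pi_{\rm end}\le\log_2(2/\eta)+S+J\le\eta N+O(1+J).\tag{4.1}$$
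The updates of $G$ also give
$$N-2N_0=\log_2(G_{\rm end}/\varepsilon)\le\Pi_{\rm end}+J.\tag{4.2}$$

Next we bound $N_0$. At a null step, let $b=f(x)-f(y)-g(y)^T(x-y)\ge0$. Convexity and $v-y=\frac{1-\alpha}\alpha(y-x)$ imply
$$g(y)^T(v-x^*)\ge\Delta+\frac{f(y)-f(x)}\alpha+\frac{1-\alpha}\alpha b\ge\Delta-G+\frac b{2\alpha}.$$
Take $u^*=((x^*-x_0)/\rho,\xi^*)$, where $\xi_k^*=2$ at high steps and $\xi_k^*=0$ elsewhere. Then $\|u^*\|^2\le\eta N+4Z$. The value $m=\ell(u^*)$ of each cut satisfies
$$m\ge\tfrac12(\Delta+G+b/\alpha).\tag{4.3}$$

Apply Lemma 3.3 and Fischer's inequality. The $\xi$-block is diagonal. By (4.3), $G/m\le2$ at high steps and $G/m\le2\eta$ at other null steps. The log-determinant of this block is thus at most $2Z+\eta N$.

For the $z$-block, put $e=(g(y)-g(x))/m$ at null steps and $e=0$ at successful steps. At a null step, (4.3) gives $m^2\ge Gb/\alpha$. Using (3.1),
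$$\frac{g(y)g(y)^T}{m^2}\preceq8\frac{g(x)g(x)^T}{\Delta^2}+2ee^T,\qquad \|e\|_{A^{-1}}^2\le\frac{2b}{m^2}\le\frac{2K}{N\varepsilon}.$$
Hence the $N$ vectors $\sqrt2\,e$ satisfy (3.6) with $\theta_j=0$ and $V=4K/\varepsilon$.

At a successful step, the new point $x'=(x+y)/2$ satisfies
$$g(x')^T(x'-x)=g(x')^T(y-x')\le f(y)-f(x')\le f(x)-f(x').$$
By (3.1), Lemma 3.5 applies to the successive points $x$ with $M=4$. So the $N$ vectors $\sqrt8\,g(x)/\Delta$ satisfy (3.6) with $V=48/\varepsilon\le4K/\varepsilon$.

For $X,Y\succeq0$ we have $\det(I+X+Y)\le\det(I+X)\det(I+Y)$. Two applications of Lemma 3.4 therefore give
$$\frac{N_0}5\le6\eta N+6Z+2\mathcal N\Big(\frac{16KR^2}{\eta^3\varepsilon}\Big).$$
Combining this with (4.1), (4.2) and (3.3), we find
$$N\le120\eta N+O\big(1+\mathcal N(R^2/\varepsilon)\big).$$
Since $120\eta=1/2$, the theorem follows. ∎

The lower bound combines a nested resisting oracle, in the manner of [14], with smoothing by infimal convolution, as in [7].

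**Theorem 4.2** Let $A\succ0$ and $R,\varepsilon>0$, and let $N$ be a positive integer with
$$N\le\frac15\,\mathcal N\Big(\frac{R^2}{768\,\varepsilon}\Big).$$
For every deterministic first-order method, even one that knows $A$, $R$ and $\varepsilon$, there is $f\in\mathcal F(A,R)$ with bounded level sets such that $f-f^*>\varepsilon$ at the first $N$ evaluation points.

*Proof* We may take $x_0=0$ and $A=\operatorname{diag}(\lambda_i)$. In this proof, subscripts on points denote coordinates. Put $\lambda=768\varepsilon N^2/R^2$. By (3.2),
$$5N\le\mathcal N(N^2/\lambda)\le\sum_i\ln_+(\lambda_i/\lambda)+2N.$$
As $\ln16<3$, there are integers $n_i\ge0$ with sum $N$ such that $\lambda_i\ge16^{n_i-1}\lambda$ whenever $n_i\ge1$. Define
$$E_j=16^j\varepsilon,\qquad b_{ij}=\frac{R\,4^{j-n_i}}{2\sqrt N},\qquad w_{ij}=\frac{E_j}{b_{ij}},\qquad \gamma_j^2=\frac{E_j}{12N}.$$
Then $w_{ij}^2/\lambda_i\le\gamma_j^2$ if $n_i\ge1$, and
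$$\sum_{l<j}b_{il}\le b_{ij}/3,\qquad w_{i,j-1}=w_{ij}/4.\tag{4.4}$$

*Construction.* Start with $c=0\in\mathbb R^n$ and
$$F_0(x)=\max\Big\{0,\ \max_i\big(w_{i,n_i+1}|x_i|-E_{n_i+1}/3\big)\Big\}.$$
We regard the $i$th inner function as the piece of coordinate $i$ in round $n_i+1$.

Queries are answered in rounds $j=\max_in_i,\dots,1$. In round $j$, each coordinate with $n_i\ge j$ is used for exactly one query, so there are $N$ queries in all. Suppose the $k$th query $x^k$ occurs in round $j$. Let $\mathcal I$ be the set of coordinates still to be used in this round, and put
$$U(x)=\max_{i\in\mathcal I}w_{ij}|x_i-c_i|+\tfrac23E_j-4(k-1)\gamma_j^2.$$
Let $y$ minimize $\max\{F_{k-1},U\}+\frac12\|\cdot-x^k\|_A^2$, and choose $i\in\mathcal I$ attaining the maximum in $U(y)$. Move $c_i$ a distance $b_{ij}$ away from $y_i$, leaving the function $U$ as defined above. With the new $c_i$, put
$$p_k(x)=w_{ij}|x_i-c_i|-\tfrac13E_j-4(k-1)\gamma_j^2,\qquad F_k=\max\{F_{k-1},p_k\}.$$
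Note that $p_k(y)=U(y)$. Answer the query with the value and gradient of
$$\widehat F_k(x)=\min_z\big\{F_k(z)+\tfrac12\|z-x\|_A^2\big\}.$$

Set $f=\widehat F_N$. This Moreau envelope is convex, differentiable and coercive, and it satisfies (1.2). By (4.4), every piece is nonpositive at the final $c$. Thus $c$ is a minimizer and $f^*=0$. At most $N$ coordinates of $c$ are nonzero, each of size at most $2R/(3\sqrt N)$, so $\|c\|\le R$.

*Consistency of the answers.* Fix query $k$, in round $j$, and let $y'$ attain the minimum defining $\widehat F_k(x^k)$. Optimality of $y$ gives
$$A(x^k-y)=(1-\pi)a+\pi q,\qquad a\in\partial F_{k-1}(y),\quad q\in\partial U(y),$$
where $\pi\in[0,1]$ and only functions attaining the maximum at $y$ have positive weight. Since $p_k(y)=U(y)$, replacing $q$ by any $q'\in\partial p_k(y)$ produces an element of $\partial F_k(y)$.

Both $U$ and $p_k$ are $\gamma_j$-Lipschitz in $\|\cdot\|_A$, so $\|q-q'\|_{A^{-1}}\le2\gamma_j$. Strong convexity gives $\|y'-y\|_A\le2\gamma_j$. Consequently,
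$$F_k(y')\ge U(y)-2\gamma_j^2\ge\max\big\{U(y')-4\gamma_j^2,\ E_j/3\big\}.\tag{4.5}$$

Every later piece of round $j$ is bounded above by $U-4\gamma_j^2$. By (4.5), its value at $y'$ is at most $F_k(y')$.

Now let $\tilde p$ be a piece added in a later round, on coordinate $i$. Let $p$ be the piece of that coordinate in round $l=\min\{j,n_i+1\}$. The constant subtracted in $p$ is at most $2E_l/3$, so (4.4) gives
$$\tilde p\le(p+E_l)/4.$$
The piece $p$ either occurs in $F_k$ or is a later piece of round $j$. In both cases $p(y')\le F_k(y')$. Also $E_l\le E_j\le3F_k(y')$ by (4.5). Hence $\tilde p(y')\le F_k(y')$.

We have shown that $F_N(y')=F_k(y')$. Therefore $f\ge\widehat F_k$ everywhere, with equality at $x^k$, and the two gradients agree there. All answers are thus those of $f$. Finally, (4.5) gives $f(x^k)\ge E_j/3>\varepsilon$. ∎

**Corollary 4.3** For every $A\succ0$ and $R,\varepsilon>0$, the optimal worst-case number of evaluations needed by a deterministic first-order method to evaluate a point with gap at most $\varepsilon$ on $\mathcal F(A,R)$ is
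$$\Theta\Big(1+\sum_{i=1}^n\ln_+\frac{\lambda_iR^2}{i^2\varepsilon}\Big),$$
with absolute constants. This order is attained without knowledge of $A$.

*Proof* Combine Theorems 4.1 and 4.2, using (3.3) with $q=28$. ∎

In particular, suppose only that $\operatorname{tr}A\le\beta$, with $\beta R^2/\varepsilon\ge e$. Over all dimensions, the complexity is then $\Theta((\beta R^2/\varepsilon)^{1/3})$. The upper bound follows from (3.2). For the lower bound, take $n=\lfloor(\beta R^2/(e\varepsilon))^{1/3}\rfloor$ and $A=(\beta/n)I$, so that every term of the sum is at least one.

## 5 Conclusion

EASA keeps the freedom of search direction in NASA and converges under weaker hypotheses on the objective. For convex objectives, its iteration bound depends on the whole spectrum of any fixed matrix that bounds the curvature. This gives the rate $O(\operatorname{tr}(A)D^2/k^3)$ in addition to $O(LD^2/k^2)$. When a distance bound and the target accuracy are supplied, the same bound holds for evaluations and is optimal among deterministic methods for every such matrix.

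The results concern iterations and evaluations rather than running time. The subproblems are assumed to be solved exactly, the constants have not been optimized, and no numerical experiments are reported. We have not bounded the number of evaluations inside the line searches of EASA. Whether the optimal evaluation bound can be attained without knowledge of $R$ and $\varepsilon$ is left open.
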